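# Step-Sizes Meet Inexact Shift-and-Invert: The Optimal Worst-Case Local Speed-Up Is exp(Θ(1/δ²))

Claude

*Autonomous unpublished manuscript*

## Abstract

Shift-and-inverted Riemannian gradient descent computes a leading eigenvector with one inexact linear solve per step. We determine how much its step-size scheme can gain when each solve is only known to reduce the warm-start error by a factor $\delta$. Let $\kappa$ be the inverse relative eigengap of the shift-and-inverted matrix, so that the power method takes on the order of $\kappa$ solves per digit. For small $\delta$ and $\kappa\ge e^{C/\delta^2}$, the optimal number of solves per digit, locally and against a worst-case solver, is $\kappa\exp(-\Theta(\delta^{-2}))$. The lower bound covers every scheme, even one that knows the matrix, sees the current error and takes negative steps. It is matched by a randomized schedule that never inspects the iterates and only keeps its future coin tosses from the solver. The critical accuracy is therefore of order $1/\sqrt{\log\kappa}$. Asymptotically above this order, $\kappa^{1-o(1)}$ solves per digit are necessary. Asymptotically below it, $\kappa^{1/2+o(1)}$ suffice.

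## 1 Introduction

Computing a leading eigenvector of a real symmetric matrix $A$ is a basic task in numerical linear algebra and data analysis. Shift-and-invert preconditioning reduces it to linear systems in $\sigma I-A$, which are solved approximately [Garber et al., 2016, Wang et al., 2017]. Xu [2018] viewed this method as inexact Riemannian gradient descent and asked what effect the step-size scheme has. That paper analyzes constant step-sizes for a shift within $O(\Delta_p)$ of $\lambda_1$, where $\Delta_p$ is the gap below the leading eigenspace. Such a shift is awkward to locate. On real data the paper therefore uses a heuristic shift, four inner iterations per solve and Barzilai-Borwein (BB) step-sizes, and it reports large gains over the power method.

This suggests a way to improve the theory: let the step-sizes compensate for a loose shift. Looseness is measured by
$$\kappa=\frac{\sigma-\lambda_{p+1}}{\Delta_p},$$
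which is at most $5/2$ in Xu's analysis. The power method takes on the order of $\kappa$ solves per digit. With exact solves, Chebyshev step-sizes reduce this locally to $O(\sqrt\kappa)$. We ask how much of this gain survives when the solves have relative accuracy $\delta$.

Let $N^*(\kappa,\delta)$ be the optimal number of solves per factor $e$ of error reduction, near the leading eigenspace and against a worst-case solver. For $\kappa\ge2$, $\delta\le\frac12$ and every $\omega\in(\frac12,1)$, we prove
$$\kappa e^{-5000/\delta^2}-1\ \le\ N^*(\kappa,\delta)\ \le\ C_\omega\big(\kappa e^{-c_\omega/\delta^2}+\kappa^\omega\big).\tag{1}$$
The lower bound holds for the nonlinear iteration itself and assumes nothing about the step-size rule. The solver commits to a direction along which no real step reduces a certain norm appreciably. The upper bound uses nested Chebyshev cycles, each repeated a random number of times. Thus full knowledge of the matrix and of the errors committed so far improves on blind randomization by at most a constant factor in the logarithm of the speed-up.

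Section 2 reviews earlier work. Section 3 gives the model, the schedule and the analysis, and Section 4 discusses consequences and limitations.

## 2 Related Work

Our error model is the one underlying preconditioned inverse iteration. Sharp one-step rates are known for the power step [Knyazev and Neymeyr, 2003] and for exact line search [Neymeyr, 2012]. Knyazev and Lashuk [2007] showed that variable preconditioning can slow conjugate gradients to the rate of steepest descent. Each of these results concerns one particular method.

Step-size acceleration on quadratics goes back to Young [1953]. Lebedev and Finogenov [1971] found stable orderings of Chebyshev steps, and Agarwal et al. [2021] proved that they amplify additive errors by at most a polynomial in $\kappa$. Altschuler and Parrilo [2024, 2025] obtained acceleration from random and from silver step-sizes. The lower bounds of Ma and Chen [2026] and Jeong and Hong [2026] concern predetermined schedules, exact gradients and non-quadratic functions. For relative errors, Vernimmen and Glineur [2025] showed by worst-case computations that long steps are fragile. Vasin and Gasnikov [2026] ruled out the rate $O(\sqrt\kappa)$ for all linear-span methods on quadratics when $\delta\log\kappa\to\infty$. Table 1 compares the closest results.

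Table 1: Worst-case steps per digit. Starred rows concern quadratic minimization.

| Paper | Scheme | Errors | Steps |
|---|---|---|---|
| Knyazev and Neymeyr [2003] | power step | fixed $\delta$ | $\Theta(\kappa)$ |
| Neymeyr [2012] | line search | fixed $\delta$ | $\Theta(\kappa)$ |
| Agarwal et al. [2021]* | Chebyshev | additive, amplified by $\mathrm{poly}(\kappa)$ | $O(\sqrt\kappa)$ |
| Vasin and Gasnikov [2026]* | linear span | $\delta\log\kappa\to\infty$ | not $O(\sqrt\kappa)$ |
| This work | any step-sizes | any $\delta$ | $\ge\kappa e^{-5000/\delta^2}-1$ |
| This work (local) | randomized | $\delta\le1/2$ | $O(\kappa e^{-c_\omega/\delta^2}+\kappa^\omega)$ |

We borrow three ideas. Gradient paths on quadratics can be $\sqrt{\log\kappa}$ times longer than the distance they cover [Gupta et al., 2021], and this is the source of our threshold. Summing norms over spectral scales comes from maximal regularity theory [Da Prato and Grisvard, 1975]. Nested Chebyshev polynomials appear in multilevel preconditioning [Axelsson and Vassilevski, 1989].

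## 3 Step-Size Schemes with Inexact Solves

Let $A$ have eigenvalues $1\ge\lambda_1=\dots=\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_n\ge0$, and let $\Delta_p=\lambda_p-\lambda_{p+1}$. For $\sigma>\lambda_1$ put
$$M=\sigma I-A,\qquad B=M^{-1},\qquad \mu_1=\frac1{\sigma-\lambda_1},\qquad H=I-B/\mu_1 .$$
The matrix $H$ vanishes on the leading eigenspace, and its other eigenvalues lie in $[1/\kappa,1)$. We write $\|z\|=(z^\top Mz)^{1/2}$, with inner product $\langle\cdot,\cdot\rangle$. The angle between $x_t$ and the leading eigenspace is $\theta_t$.

Given a unit vector $x_t$, Xu's algorithm approximately minimizes $l(z)=\frac12z^\top Mz-x_t^\top z$, starting from $z_0=x_t/(x_t^\top Mx_t)$. With the result $y_t$, it sets
$$x_{t+1}\propto x_t+\alpha_t(I-x_tx_t^\top)y_t,\qquad\|x_{t+1}\|_2=1.$$
A solver is **$\delta$-accurate** if it always achieves $l(y_t)-\min l\le\delta^2(l(z_0)-\min l)$. This is the standard guarantee for a fixed number of accelerated gradient iterations.

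Write $y_t=Bx_t-\mu_1e_t$. Since $z_0$ minimizes $l$ over multiples of $x_t$, the accuracy condition is equivalent to
$$\|e_t\|\le\delta\min_{c\in\mathbb R}\|Hx_t-cx_t\|.\tag{2}$$
The update becomes
$$x_{t+1}\propto(1+\alpha_t\mu_1x_t^\top d_t)\,x_t-\alpha_t\mu_1d_t,\qquad d_t=Hx_t+e_t.\tag{3}$$

A **scheme** is any rule, possibly randomized, that chooses $\alpha_t\in\mathbb R$ from $A$, $\sigma$ and the history, including $y_t$. The solver may also use the whole history, but not coins that have yet to be tossed.

A scheme **achieves $N$** on $(A,\sigma)$ if there are $C,\theta^*>0$ such that, for every $\delta$-accurate solver and every start with $\theta_0\le\theta^*$,
$$\Pr\big[\sin\theta_T\le Ce^{-T/N}\sin\theta_0\ \text{ for all }T\big]\ge0.99 .$$
Here $C$ and $\theta^*$ may depend on $A$, $\sigma$, $\delta$ and the scheme. Define $N^*(\kappa,\delta)$ as the supremum, over all $(A,\sigma)$ with parameter $\kappa$, of the infimum of achievable $N$.

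We now describe our schedule. Fix a large perfect square $Q$, and put $\nu=\sqrt Q$ and $L=\lceil48\ln Q\rceil$. Let
$$P(y)=\prod_{s=1}^\nu(1-a_sy),\qquad 1/Q\le a_1\le\dots\le a_\nu\le1,$$
be the Chebyshev polynomial of degree $\nu$ for the interval $[1,Q]$, normalized by $P(0)=1$.

---
**Algorithm 1** Randomly stopped nested Chebyshev schedule with $k$ levels

**Main loop.** Repeat CYCLE$(k)$.

**CYCLE$(l)$.** For $s=1,\dots,\nu$, run STEP$(l-1,a_sQ^l)$.

**STEP$(j,\beta)$.** Take one step with $\alpha=\beta/\mu_1$. Then run SETTLE$(1),\dots,$ SETTLE$(j)$.

**SETTLE$(i)$.** For $r=0,1,\dots,\lfloor\log_2i\rfloor$, perform the following stage.

1. Set $u_r=i-2^r+1$, $\ l_r=\max\{1,\,i-2^{r+1}+2\}$ and $T_r=(r+1)LQ^{u_r-l_r}$.
2. Repeat CYCLE$(l_r)$. After the $t$-th repetition with $t\ge T_r$, stop with probability $1/(2T_r-t)$.
---

The number of repetitions in stage $r$ is uniform on $\{T_r,\dots,2T_r-1\}$. Our main results are as follows.

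**Theorem 3.1** *Let $0<\delta<1$ and $p\ge1$. Let $K$ be an integer with $3600/\delta^2<K\le\log_2\kappa$, and put $\rho=\kappa^{-1+3600/(K\delta^2)}$. There are a pair $(A,\sigma)$ of order $p+2K$ with parameter $\kappa$ and a deterministic $\delta$-accurate solver such that, for every scheme, every $x_0$ and every $T$,*
$$\tan\theta_T\ge\frac{(1-\rho)^T}{5\sqrt K}\min\{1,\tan\theta_0\}.$$

**Theorem 3.2** *For each $\omega\in(\frac12,1)$ there are $Q,C_\omega,c_\omega>0$ with the following property. For $\kappa\ge2$ and $0<\delta\le\frac12$, there is $k=k(\omega,\kappa,\delta)$ such that Algorithm 1 achieves*
$$N=C_\omega\big(\kappa^\omega+\kappa e^{-c_\omega/\delta^2}\big)$$
*on every $(A,\sigma)$ with parameter $\kappa$. The case $k=0$ means the constant step-size $1/\mu_1$.*

**Corollary 3.3** *The bounds (1) hold for $\kappa\ge2$ and $0<\delta\le\frac12$. Consequently:*

1. *There are absolute constants $\delta_0,C>0$ such that $N^*=\kappa\exp(-\Theta(\delta^{-2}))$ whenever $\delta\le\delta_0$ and $\kappa\ge e^{C/\delta^2}$.*
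2. *Let $\kappa\to\infty$ and $0<\delta=\delta(\kappa)\le\frac12$. Then $N^*=\kappa^{1-o(1)}$ if and only if $\delta\sqrt{\log\kappa}\to\infty$. If $\delta\sqrt{\log\kappa}\to0$, then $N^*\le\kappa^{1/2+o(1)}$.*

### 3.1 Analysis of the Lower Bound

Put $q=\kappa^{1/K}\ge2$ and $h_j=q^{-j}$ for $1\le j\le K$. For $b\in\mathbb R^K$ define
$$\gamma_j=h_jb_j,\qquad z_j=\sum_{i\le j}q^{-4(j-i)}\gamma_i,\qquad G_j=\Big(\sum_{i\ge j}z_i^2\Big)^{1/2},\qquad\Psi(b)=\sum_j\frac{G_j}{h_j}.$$
The potential $\Psi$ is convex and positively homogeneous. At a nonzero $b\ge0$ all $G_j$ are positive, so $\Psi$ is differentiable there. We need two lemmas, which are proved in the supplementary material.

**Lemma 3.4** *For nonzero $b\ge0$, the gradient $\pi=\nabla\Psi(b)$ is nonnegative, and*
$$\|b\|_1\le\Psi(b)\le3\|b\|_1,\qquad\pi^\top\gamma\le11\|\gamma\|_2,\qquad\|\pi\|_2^2\ge\tfrac15\log_q(G_1/G_K).$$

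**Lemma 3.5** *Let $0<\eta\le\frac12$ and $K>900/\eta^2$. For every nonzero $b\ge0$ there is $r\ge0$ with $\|r\|_2\le\eta\|\gamma\|_2$ such that, for all $\beta\in\mathbb R$, the vector*
$$b_j^+=\max\{b_j-\beta(\gamma_j-r_j),\ |\beta|r_j\}$$
*satisfies $\Psi(b^+)\ge(1-q^{900/\eta^2}/\kappa)\,\Psi(b)$.*

**Proof of Theorem 3.1** Take $\sigma=2$. Let $A$ have the eigenvalue $1$ with multiplicity $p$, and each $1-h_j/(1-h_j)$ with multiplicity two. Then $\mu_1=1$, the nonzero eigenvalues of $H$ are the $h_j$, and $I\preceq M\preceq2I$. Identify each of the $K$ eigenplanes, equipped with $\|\cdot\|$, isometrically with $\mathbb C$.

If an iterate is orthogonal to the leading eigenspace, the solver answers exactly from then on, and the angle stays $\pi/2$. The case $\theta_0=0$ is trivial. Otherwise we maintain a representation $x_t\propto\tilde x=v+w$, where $v$ is a fixed unit leading eigenvector and $w=(w_j)\in\mathbb C^K$. The solver also keeps a nonzero vector $b$ with
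$$0\le b_j\le|w_j|,\qquad\Psi(b)\le1.$$
Initially $b=(|w_j|)_j$, scaled down to $\Psi(b)=1$ if necessary. By Lemma 3.4, the initial potential is at least $\min\{1,\tan\theta_0\}$.

Take $r$ from Lemma 3.5 with $\eta=\delta/2$, and write $w_j=|w_j|\phi_j$ with $|\phi_j|=1$. In the scaling of $\tilde x$, the solver commits the error
$$e_j=-(1+\mathrm i)\,r_j\phi_j,$$
with no component in the leading eigenspace. Then $\|e\|\le\delta\|\gamma\|_2/\sqrt2$. Since $\|b\|_2\le1$, for every real $c$ we have
$$\|H\tilde x-c\tilde x\|^2=c^2+\sum_j(h_j-c)^2|w_j|^2\ge\|cb\|_2^2+\|\gamma-cb\|_2^2\ge\tfrac12\|\gamma\|_2^2 .$$
So (2) holds, however far $x_t$ is from the solution.

By (3), the next iterate is either orthogonal to the leading eigenspace or proportional to $v+w^+$, where for some real $\beta$
$$w_j^+=\big((1-\beta h_j)|w_j|+\beta r_j+\mathrm i\beta r_j\big)\phi_j .$$
The imaginary part of the bracket gives $|w_j^+|\ge|\beta|r_j$. If $\beta h_j\le1$, its real part is at least $(1-\beta h_j)b_j+\beta r_j$. If $\beta h_j>1$, this last quantity is at most $|\beta|r_j$. In both cases $|w_j^+|\ge b_j^+$.

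By Lemma 3.5 we may scale $b^+$ down to potential exactly $(1-\rho)\Psi(b)$, which restores the invariants. After $T$ steps,
$$\tan\theta_T\ge\frac{\|w\|}{\sqrt2}\ge\frac{\|b\|_1}{\sqrt{2K}}\ge\frac{\Psi(b)}{3\sqrt{2K}}\ge\frac{(1-\rho)^T}{5\sqrt K}\min\{1,\tan\theta_0\}.\qquad\square$$

### 3.2 Analysis of the Randomized Schedule

On the complement of the leading eigenspace, we first study the linear recursion
$$w^+=w-\beta(g+e),\qquad g=Hw,\qquad\|e\|\le\eta\|g\|.\tag{4}$$
The steps $\beta$ come from Algorithm 1. The error $e$ may depend on the past and on the current $\beta$.

*Band* $j\ge1$ is the spectral subspace of $H$ for $(Q^{-j},Q^{1-j}]$. In this analysis, subscripts on $g$ and $e$ denote projections onto bands, and
$$f_j=\sum_{b\le j}\|g_b\|,\qquad f_0=0.$$
The *length* of a block of steps is $\ell=\sum\beta\|g\|$, summed over the block. For a random scalar or vector $X$, let $[\![X]\!]=(\mathbb E\|X\|^2)^{1/2}$. The symbol $C_Q$ denotes constants that depend only on $Q$.

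A long step amplifies whatever is left in the bands with large eigenvalues, so their total $f_j$ must be small beforehand. Stopping at a random time bounds the remaining error jointly over a window of bands. A window of $m$ bands then contributes order $\eta\sqrt m$, where separate bounds would give $\eta m$. The next lemma, proved in the supplementary material, makes this precise.

**Lemma 3.6** *For every sufficiently large $Q$ there is $c_Q>0$ such that the following holds when $\eta\sqrt k\le c_Q$. The initial state may be random, and $G\ge0$ is any number.*

*(a) Let $0\le j<k$ and $0<\beta\le Q^{j+1}$. Suppose $[\![f_j]\!]\le G/Q^2$, $[\![g_{>j}]\!]\le G$ and $[\![(I-\beta H)g_{>j}]\!]\le G$. Then STEP$(j,\beta)$ has $[\![\ell]\!]\le3Q^{j+1}G$ and ends with $[\![f_j]\!]\le G/(4Q^2)$.*

*(b) Let $1\le l\le k$. Suppose $[\![f_{l-1}]\!]\le G/Q^2$ and $[\![g_{\ge l}]\!]\le G$. Then CYCLE$(l)$ has $[\![\ell]\!]\le6\nu Q^lG$ and ends with $[\![f_{l-1}]\!]\le G/(2Q^2)$. It maps $g_{\ge l}$ to*
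$$DP(Q^lH)g_{\ge l}-H\zeta,\qquad[\![\zeta]\!]\le C_Q\eta Q^lG,\tag{5}$$
*where $D$ is a random function of $H$ with values in $[0,1]$. Moreover, for a set $W$ of bands with indices at least $l$, put*
$$E=\mathbb E\langle g_W,H^{-1}g_W\rangle,\qquad Y=\mathbb E\langle g_W,\min(H^{-1},Q^l)\,g_W\rangle\ge Q^{l-1}[\![g_W]\!]^2.$$
*The value of $E$ after the cycle satisfies*
$$E^+\le E-Y/4+C_Q\eta^2Q^lG^2.\tag{6}$$

*(c) Let $1\le i\le k$. Suppose $[\![f_{i-1}]\!]\le G/Q^2$ and $[\![g_{\ge i}]\!]\le G$. Then SETTLE$(i)$ has $[\![\ell]\!]\le48\nu LQ^iG$ and ends with $[\![f_i]\!]\le G/Q^4$.*

**Proof of Theorem 3.2** Choose $Q$ large enough for Lemma 3.6 and so that $R:=Q^\omega\ge9\nu L$. Put $\eta=3\delta/2$ and
$$k=\min\{\lceil\log_Q\kappa\rceil,\ \lfloor c_Q^2/\eta^2\rfloor\}.$$
Assume first that $k\ge1$.

*Counting steps.* We claim that STEP$(j,\cdot)$ takes at most $R^j$ steps. This is clear for $j=0$. Suppose it holds below $j$. Since $u_r-l_r\le2^r-1$ and $Q/R^2\le\frac14$, the number of steps in SETTLE$(i)$, for $i\le j$, is at most
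$$\sum_r2T_r\nu R^{l_r-1}\le2\nu LR^{i-1}\sum_{r\ge0}(r+1)(Q/R^2)^{2^r-1}\le4\nu LR^{i-1}.$$
So STEP$(j,\cdot)$ takes at most $1+8\nu LR^{j-1}\le R^j$ steps. Hence CYCLE$(k)$ takes at most $R^k$ steps.

*Contraction.* Define
$$\Phi(w)=\langle g_{\ge k},H^{-1}g_{\ge k}\rangle+\tfrac14Q^{k+3}f_{k-1}^2,$$
which is bounded above and below by positive multiples of $\|w\|^2$. Condition on the state before a main cycle. Apply part (b) with $G^2=\|g_{\ge k}\|^2+Q^4f_{k-1}^2$ and $W=\{b\ge k\}$. Taking $c_Q$ small enough, we obtain
$$\mathbb E\Phi^+\le E-\tfrac14Y+\tfrac18Q^{k-1}G^2\le E-\tfrac18Y+\tfrac18Q^{k+3}f_{k-1}^2\le(1-\varrho)\Phi,$$
where $\varrho=\frac18\min\{1,Q^k/\kappa\}$. The last step uses $Y\ge8\varrho E$.

Let $\Phi_m$ be the value after $m$ main cycles. Then $(1-\varrho)^{-m}\Phi_m$ is a nonnegative supermartingale. By the maximal inequality, it never exceeds $100\Phi_0$, with probability at least $0.99$. Within one cycle, $\|w\|$ grows by a bounded factor. On this event, the iterate after $T$ steps therefore satisfies
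$$\|w(T)\|\le Ce^{-T/N}\|w(0)\|\quad\text{for all }T,\qquad N=2R^k/\varrho.\tag{7}$$
If $k=\lceil\log_Q\kappa\rceil$, then $N\le16R\kappa^\omega$. Otherwise $N=16\kappa Q^{-(1-\omega)k}\le C_\omega\kappa e^{-c_\omega/\delta^2}$.

If $k=0$, then $\delta$ is bounded below in terms of $\omega$, so $N=O(\kappa)$ suffices. With $\beta=1$ and $\eta\le\frac34$,
$$\langle w^+,Hw^+\rangle\le\langle w,Hw\rangle-\|g\|^2+\|e\|^2\le\Big(1-\frac7{16\kappa}\Big)\langle w,Hw\rangle,$$
which gives the decay in (7) with $N=O(\kappa)$.

*Return to the sphere.* Let $\Pi$ project onto the complement of the leading eigenspace, and let $w=\Pi x_t$. By (2), $\|e_t\|\le\delta\|Hw\|$, so $d_t=O(\|w\|)$. The values $\beta=\alpha_t\mu_1$ lie in a finite set of positive numbers. Hence (3) gives
$$\Pi x_{t+1}=w-\beta(Hw+e'),\qquad e'=\Pi e_t+O(\|w\|^2),$$
uniformly over solvers. Since $\|Hw\|\ge\|w\|/\kappa$, we have $\|e'\|\le\eta\|Hw\|$ throughout some ball around $w=0$.

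Consider the process that follows $\Pi x_t$ until it leaves this ball, and follows (4) with zero errors afterwards. It obeys (4), so (7) holds with probability at least $0.99$. For small $\theta_0$, (7) prevents it from ever leaving the ball. As $\sin\theta_t=\|\Pi x_t\|_2$, the theorem follows. $\square$

**Proof of Corollary 3.3** Take $K=\lfloor\log_2\kappa\rfloor$. If $K\le3600/\delta^2$, the lower bound in (1) is negative. Otherwise $q\le4$, so Theorem 3.1 applies with $\rho\le e^{5000/\delta^2}/\kappa$. Any achievable $N$ must satisfy $e^{-1/N}\ge1-\rho$, and hence $N\ge1/\rho-1$. The upper bound is Theorem 3.2.

Statement 1 follows from (1) with $\omega=3/4$. If $\delta^2\log\kappa\to\infty$, then (1) gives $N^*=\kappa^{1-o(1)}$. If $\delta^2\log\kappa$ is bounded along a subsequence, then $N^*=O(\kappa^{1-c})$ along it for some $c>0$. If $\delta^2\log\kappa\to0$, then $N^*=O(\kappa^\omega)$ for every $\omega>\frac12$. $\square$

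## 4 Discussions

For small $\delta$ and large $\kappa$, the best worst-case local speed-up that step-sizes can give Xu's algorithm is $\exp(\Theta(\delta^{-2}))$. In particular, at fixed $\delta$, no analysis of BB or any other scheme can improve the order $\kappa$ if it uses only the accuracy guarantee (2). The hard instances are small. For any $\epsilon>0$ and large $\kappa$, Theorem 3.1 forces order $\kappa^{1-\epsilon}$ solves per digit in dimension $p+O(1/(\epsilon\delta^2))$.

Passing the threshold is cheap. For $\kappa\ge3$ and $\sigma\le2\lambda_1$, accelerated gradient descent reaches $\delta\asymp1/\sqrt{\log\kappa}$ in $O(\sqrt{\lambda_1/(\kappa\Delta_p)}\,\log\log\kappa)$ matrix-vector products per solve. Theorem 3.2 then gives a local cost of $O_\epsilon(\kappa^\epsilon\sqrt{\lambda_1/\Delta_p})$ products per digit, for every $\epsilon>0$. The schedule needs $\mu_1$ and $\kappa$ only approximately, since overestimating $\mu_1$ by a factor of at most two just rescales $H$ and at most doubles $\kappa$.

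The results have three limitations. First, the lower bound uses a worst-case solver. It does not exclude faster convergence for a particular solver with structured errors, and it does not cover momentum. Second, the upper bound is local, and we have not estimated its radius. Third, the constants are very large. The results say nothing about the regime $\kappa\le5/2$ of Xu's theorem, and we report no experiments. The sharp constant in front of $\delta^{-2}$ is left open.

## Supplementary Material

**Proof of Lemma 3.4** Since $\gamma_j\le z_j\le G_j\le\sum_{i\ge j}z_i$ and $q\ge2$,
$$\|b\|_1\le\Psi(b)\le2\sum_iq^iz_i\le\frac2{1-q^{-3}}\|b\|_1\le3\|b\|_1 .$$
Young's convolution inequality gives
$$\|\gamma\|_2\le G_1\le\tfrac{16}{15}\|\gamma\|_2.\tag{8}$$
Put $s_j=z_j/G_j$. The derivative $\partial\Psi/\partial z_j=\sum_{i\le j}z_j/(h_iG_i)$ lies between $s_j/h_j$ and $2s_j/h_j$. By the chain rule, with $s_j=0$ for $j>K$,
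$$s_i\le\pi_i\le2\sum_{d\ge0}q^{-3d}s_{i+d}.$$
For $j<K$ we have $z_{j+1}\ge q^{-4}z_j$, so $G_j^2\le(1+q^8)G_{j+1}^2\le q^9G_{j+1}^2$. Also $z_i^2/G_i\le2(G_i-G_{i+1})$, where $G_{K+1}=0$. Cauchy-Schwarz now yields
$$\sum_i\gamma_is_{i+d}\le q^{9d/4}\sum_{i\le K-d}\frac{z_i}{\sqrt{G_i}}\,\frac{z_{i+d}}{\sqrt{G_{i+d}}}\le2q^{9d/4}G_1 .$$
Summing over $d$ and using (8), we get $\pi^\top\gamma\le4G_1/(1-2^{-3/4})\le11\|\gamma\|_2$.

Finally, for $j<K$ we have $1-s_j^2=G_{j+1}^2/G_j^2\ge q^{-9}$. Convexity of $-\log(1-x)$ on $[0,1-q^{-9}]$ gives
$$2\log_q\frac{G_j}{G_{j+1}}\le\frac{9s_j^2}{1-q^{-9}}\le10\pi_j^2 .$$
Summing over $j<K$ completes the proof. $\square$

**Proof of Lemma 3.5** For any $r\ge0$, convexity and $\pi\ge0$ give
$$\Psi(b^+)\ge\Psi(b)-\beta\,\pi^\top(\gamma-r).\tag{9}$$

I) Suppose $\|\pi\|_2\ge11/\eta$. Take $r=(\pi^\top\gamma)\pi/\|\pi\|_2^2$. Lemma 3.4 gives $\|r\|_2\le\eta\|\gamma\|_2$, and (9) gives $\Psi(b^+)\ge\Psi(b)$ for every $\beta$.

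II) Suppose $\|\pi\|_2<11/\eta$. By Lemma 3.4 and (8),
$$\|\gamma\|_2\le q^{605/\eta^2}G_K\le q^{605/\eta^2}\,\Psi(b)/\kappa .$$
Let $m=\lceil144/\eta^2\rceil\le K$. Put $r_j=\eta\|\gamma\|_2/\sqrt m$ for $j\le m$, and $r_j=0$ otherwise. Set $\beta_0=3q^m\sqrt m/\eta$.

First let $|\beta|\le\beta_0$. Both $\pi^\top\gamma$ and $\pi^\top r$ lie in $[0,11\|\gamma\|_2]$. Since $33\sqrt m/\eta\le3m\le q^m$, the loss in (9) is at most
$$11\beta_0\|\gamma\|_2\le q^{2m+605/\eta^2}\,\Psi(b)/\kappa\le q^{900/\eta^2}\,\Psi(b)/\kappa .$$

Now let $|\beta|>\beta_0$. For $j\le m$ we have $b_j^+\ge|\beta|r_j\ge q^m\|\gamma\|_2\ge b_j$. Hence $b^+-b\ge-|\beta|\gamma$ in every coordinate. Split $\Psi=\Psi_1+\Psi_2$ into the terms with $j\le m$ and those with $j>m$. The function $\Psi_2$ is convex and $0\le\nabla\Psi_2(b)\le\pi$, so
$$\Psi_2(b^+)\ge\Psi_2(b)-11|\beta|\,\|\gamma\|_2 .$$
On the other hand,
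$$\Psi_1(b^+)\ge\sum_{j\le m}b_j^+\ge12|\beta|\,\|\gamma\|_2,\qquad\Psi_1(b)\le2q^mG_1\le|\beta|\,\|\gamma\|_2 .$$
Together these give $\Psi(b^+)\ge\Psi(b)$. $\square$

**Proof of Lemma 3.6** We begin with three facts.

*The polynomial.* On $[1,Q]$ the Chebyshev bound gives $|P|\le2\big(\frac{\sqrt Q-1}{\sqrt Q+1}\big)^\nu\le2e^{-2}<\frac12$. On $[0,1]$ the polynomial is nonnegative and convex. Hence
$$|P(y)|\le1-\tfrac12\min\{1,y\}\qquad(0\le y\le Q).\tag{10}$$
For fixed $y$, the factors $1-a_sy$ of modulus at most one come first. So every partial product $P_s$ satisfies $|P_s|\le\max\{1,|P|\}=1$ on $[0,Q]$.

*Propagation of errors.* A step maps $g$ to $(I-\beta H)g-\beta He$. Consider a block of steps, and a set of bands on which all steps after the first have $0\le\beta h\le1$. If the first step is $\beta_1$, then on these bands
$$g^{\rm out}=D(I-\beta_1H)g^{\rm in}-H\zeta,\qquad\|\zeta_b\|\le\sum\beta\|e_b\|,\qquad\|\zeta\|\le\eta\ell,\tag{11}$$
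where $D$ is a function of $H$ with values in $[0,1]$. Note that every step in CYCLE$(i)$ or SETTLE$(i)$ is at most $Q^i$.

*Conditional bounds.* Let $(\mathcal F_i)$ be a filtration. Suppose $X_i\ge0$ is $\mathcal F_{i+1}$-measurable and $\mathbb E(X_i^2\mid\mathcal F_i)\le Z_i^2$, with $Z_i\ge0$. Splitting off the conditional means and using the orthogonality of martingale differences gives
$$[\![\textstyle\sum X_i]\!]\le[\![\sum Z_i]\!]+\big(\mathbb E\sum Z_i^2\big)^{1/2}\le2[\![\sum Z_i]\!].\tag{12}$$

We prove (a), (b) and (c) by a joint induction. Part (a) is immediate for $j=0$. All second moments below are finite, because each block has boundedly many bounded steps. Each smallness condition has the form $C_Q\eta\sqrt k\le1$ with a constant independent of the level, so a single $c_Q$ serves throughout.

I) *Part (a) for $l-1$ implies part (b) for $l$.* We apply (a) with $2G$ in place of $G$ to each of the $\nu$ calls. Suppose this was legitimate for the first $s$ calls. By (11), $g_{\ge l}$ then equals
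$$D_sP_s(Q^lH)g^{\rm in}_{\ge l}-H\zeta^{(s)},\qquad[\![\zeta^{(s)}]\!]\le Q[\![\zeta^{(s-1)}]\!]+6\eta Q^lG,$$
where $0\le D_s\le1$ and $\zeta^{(0)}=0$. Thus $[\![\zeta^{(s)}]\!]\le C_Q\eta Q^lG$.

On these bands $h\le Q^{1-l}$ and $|1-\beta h|\le Q$, while $|P_s|,|P_{s+1}|\le1$. So both $[\![g_{\ge l}]\!]$ and $[\![(I-a_{s+1}Q^lH)g_{\ge l}]\!]$ are at most $(1+C_Q\eta)G\le2G$. Each call also ends with $[\![f_{l-1}]\!]\le G/(2Q^2)$. Hence (a) applies to the next call. This proves (5) and the bounds on $\ell$ and $f_{l-1}$.

Expanding the square in (5) and using (10),
$$E^+\le E-\tfrac12Y+2[\![g_W]\!]\,[\![\zeta]\!]+Q^{1-l}[\![\zeta]\!]^2\le E-\tfrac14Y+5Q^{1-l}[\![\zeta]\!]^2,$$
which is (6).

II) *Part (b) for all $l\le i$ implies part (c) for $i$.* The windows $W_r=\{l_r,\dots,u_r\}$ partition $\{1,\dots,i\}$, and $|W_r|\le2^r\le k$. We show by induction on $r$ that stage $r$ starts with
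$$[\![f_{l_r-1}]\!]\le G/Q^2,\qquad[\![g_{\ge l_r}]\!]\le\tfrac32G.\tag{13}$$
This holds for $r=0$. Fix a stage and drop the subscript $r$.

Consider a reference run of $2T$ cycles in which every stopping decision of this stage is "continue". Its last cycle never occurs in the actual stage, and we let it use zero errors. The solver cannot see future coins. The actual stage is therefore distributed as the reference run stopped after an independent number of cycles, uniform on $\{T,\dots,2T-1\}$.

Suppose (b), with $2G$ in place of $G$, applies to the first $t$ cycles of the reference run. By (5), $g_{\ge l}$ is then a function of $H$ bounded by one applied to its starting value, plus an error $\xi(t)$. On band $b\ge l$, (10) gives
$$[\![\xi_b(t)]\!]\le(1-\tfrac12Q^{l-b})\,[\![\xi_b(t-1)]\!]+C_Q\eta Q^{l-b}G .$$
For $b\le u$ we sum the geometric series, and for $b>u$ we use $t\le2T$. This gives
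$$[\![\xi_W(t)]\!]\le C_Q\eta2^{r/2}G,\qquad\sum_{b>u}[\![\xi_b(t)]\!]\le C_Q\eta(r+1)G.\tag{14}$$
Since $r+1\le2\cdot2^{r/2}\le2\sqrt k$, we get $[\![g_{\ge l}]\!]\le2G$. Part (b) also gives $[\![f_{l-1}]\!]\le G/Q^2$. So (b) applies to the next cycle, and hence to all of them.

Now use (6) on $W$, and write $\tau=C_Q\eta^2Q^lG^2$ for its last term. Let $E_t,Y_t$ be the values after $t$ cycles. Since $Y_t\ge Q^{l-u}E_t$ and $E_0\le4Q^uG^2$,
$$E_T\le4Q^ue^{-(r+1)L/4}G^2+4Q^{u-l}\tau .$$
Summing (6) over $T\le t<2T$ yields
$$\frac1T\sum_{t=T}^{2T-1}Y_t\le\frac{4E_T}T+4\tau\le16Q^{l-12(r+1)}G^2+20\tau .$$
The left side is the value of $Y$ at the random end of the stage. So for $Q\ge16$, the stage ends with $[\![g_W]\!]\le(Q^{-5(r+1)}+C_Q\eta)G$. By Cauchy-Schwarz,
$$[\![\textstyle\sum_{b\in W}\|g_b\|]\!]\le2^{r/2}\big(Q^{-5(r+1)}+C_Q\eta\big)G .$$

A bound on $[\![X(t)]\!]$ that holds for every $t$ also holds at an independent random time. Thus the stage ends with $[\![f_{l-1}]\!]\le G/Q^2$. By (14), it increases each of $[\![\sum_{u<b\le i}\|g_b\|]\!]$ and $[\![g_{>i}]\!]$ by at most $C_Q\eta(r+1)G$. Summing over the stages so far, and using $\sum_{2^r\le k}2^{r/2}\le4\sqrt k$, we obtain
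$$[\![\textstyle\sum_{l\le b\le i}\|g_b\|]\!]\le(2Q^{-5}+C_Q\eta\sqrt k)G\le G/Q^4,\qquad[\![g_{>i}]\!]\le\tfrac54G .$$
These bounds imply (13) for the next stage. The last stage has $l=1$, so it ends with $[\![f_i]\!]\le G/Q^4$. Finally,
$$[\![\ell]\!]\le\sum_r2T_r\cdot12\nu Q^{l_r}G=24\nu LQ^iG\sum_r(r+1)Q^{1-2^r}\le48\nu LQ^iG .$$

III) *Part (c) for all $i\le j$ implies part (a) for $j$.* Let $\mathcal F_i$ be the history when STEP$(j,\beta)$ begins its call to SETTLE$(i)$, and let $g^{(i)}$ be the value of $g$ at that moment. Let $\ell_i$ be the length of this call. Let $\varphi_i$ be the value of $f_i$ at its end, with $\varphi_0=0$. Put
$$\Gamma_i=\|g^{(i)}_{\ge i}\|+Q^2\varphi_{i-1},\qquad Z=[\![\textstyle\sum_{i\le j}Q^i\Gamma_i]\!].$$
Apply (c) conditionally on $\mathcal F_i$, with $\Gamma_i$ in place of $G$. This gives
$$\mathbb E(\ell_i^2\mid\mathcal F_i)\le(48\nu LQ^i\Gamma_i)^2,\qquad\mathbb E(\varphi_i^2\mid\mathcal F_i)\le(\Gamma_i/Q^4)^2 .$$
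The first step of the block starts with $[\![g]\!]\le2G$. By (12),
$$[\![\ell]\!]\le2Q^{j+1}G+96\nu LZ,\qquad Z\le[\![\textstyle\sum_{i\le j}Q^i\|g^{(i)}_{\ge i}\|]\!]+2Z/Q.\tag{15}$$

Let $X_b=\sum\beta\|e_b\|$, summed over the whole block. Cauchy-Schwarz at each step gives $\sum_{b\le j}X_b\le\sqrt k\,\eta\ell$. By (11), for $i\le b\le j$,
$$\|g_b^{(i)}\|\le Q^{j+2-b}\|g_b^{\rm in}\|+Q^{1-b}X_b,\qquad\|g^{(i)}_{>j}\|\le\|(I-\beta H)g^{\rm in}_{>j}\|+Q^{-j}\eta\ell .$$
Using $\sum_{i\le b}Q^i\le2Q^b$, we find
$$\sum_{i\le j}Q^i\|g^{(i)}_{\ge i}\|\le2Q^{j+2}f_j^{\rm in}+2Q^j\|(I-\beta H)g^{\rm in}_{>j}\|+4Q\sqrt k\,\eta\ell .$$
The hypotheses of (a) and the second inequality in (15) now give
$$Z\le8Q^jG+8Q\sqrt k\,\eta\,[\![\ell]\!].$$
For large $Q$ we have $768\nu L\le Q/2$. The first inequality in (15) then yields
$$[\![\ell]\!]\le\tfrac52Q^{j+1}G+C_Q\eta\sqrt k\,[\![\ell]\!].$$
For small $c_Q$, it follows that $[\![\ell]\!]\le3Q^{j+1}G$ and $Z\le9Q^jG$. Finally,
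$$[\![\varphi_j]\!]\le Q^{-4}[\![\Gamma_j]\!]\le Q^{-j-4}Z\le9G/Q^4\le G/(4Q^2),$$
which completes the induction. $\square$
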